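# Discrepancy Characterizes the Achievable Monotone Error Bounds for Private Numerical Queries, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private mechanism for many numerical queries can give each query $w$ its own error bound $E_w(D)$, depending on the dataset $D$. We determine which such bounds are possible, among all those that never decrease when tuples are added. Call $E$ *splittable* if every dataset can be divided into two parts whose answers differ by at most $E_w(D)$ for every $w$. Consider a finite universe $\mathcal X$, a finite query set $Q$, and datasets of at most $n$ tuples. We show that every monotone splittable bound is met by a pure $\varepsilon$-differentially private mechanism, for all queries simultaneously, up to a factor $\mathrm{polylog}(n|\mathcal X||Q|)/\varepsilon$. Conversely, a monotone bound met under $(1,0.1)$-differential privacy is splittable up to a factor $O(\log n)$. For constant $\varepsilon$, reconstruction attacks are therefore the only obstacle to such bounds, up to polylogarithmic factors. The result is information-theoretic: the mechanism is not computationally efficient.

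**KEYWORDS:** Differential privacy; numerical queries; discrepancy

## 1 INTRODUCTION

Let $\mathcal X$ be a finite universe, and let $\mathcal D_n$ be the collection of multisets of at most $n$ tuples from $\mathcal X$. A *numerical query* is a public function $w:\mathcal X\to\mathbb R$, with answer $w(D)=\sum_{t\in D}w(t)$. We want to answer a finite set $Q$ of such queries under differential privacy (DP).

One common error bound serves this problem poorly, because the scale of a query depends on the tuples it meets. Qiu, Dong, Yi, Wu, and Li [22] therefore asked for bounds specific to both the query and the instance. They obtained $\tilde O(\sqrt n\cdot\Delta_w(D))$, where $\Delta_w(D)=\max_{t\in D}|w(t)|$. In this paper we ask which bounds of this kind can be achieved at all.

An *error profile* is a public family of functions $E_w:\mathcal D_n\to[0,\infty]$, one for each $w\in Q$. It is *monotone* if $S\subseteq D$ implies $E_w(S)\le E_w(D)$.

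*Example 1.1.* The following profiles are monotone.

1. The bound $\sqrt n\cdot\Delta_w(D)$ of [22].
2. The smaller bound $\|w\|_D:=(\sum_{t\in D}w(t)^2)^{1/2}$.
3. For queries that total the incomes in a region, the bound $n_w(D)^{1/4}\Delta_w(D)$, where $n_w(D)$ is the number of tuples in the region.
4. Suppose each query belongs to a hypothesis. A profile may demand a fixed accuracy for the hypotheses that no tuple of $D$ refutes, and demand nothing for the others. Here even the set of queries that matter is private. □

**Splitting.** We call $E$ *splittable* if every $D\in\mathcal D_n$ has a partition $D=D_1\uplus D_2$ with
$$|w(D_1)-w(D_2)|\le E_w(D)\qquad\text{for all }w\in Q.$$
This is a discrepancy condition. It makes no reference to privacy and is checked on one dataset at a time. Our main result is that it decides the question.

**THEOREM 1.2.** *Let $E$ be a monotone error profile, $n\ge2$, $\varepsilon\in(0,1]$, and $\beta\in(0,1/2]$.*

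1. *If $E$ is splittable, there is an $(\varepsilon,0)$-DP mechanism that, on every $D\in\mathcal D_n$, with probability at least $1-\beta$ answers every $w\in Q$ within*
$$O\big(\varepsilon^{-1}\log^{16}(n|\mathcal X||Q|/\beta)\big)\cdot E_w(D).$$
2. *Suppose that for every $D\in\mathcal D_n$ there is a $(1,0.1)$-DP mechanism, possibly designed for that $D$, which on each input $S\subseteq D$ answers all $w\in Q$ within $E_w(D)$ with probability at least $0.9$. Then $O(\log n)\cdot E$ is splittable.*

Part 2 adapts a known reconstruction argument [4, 19]; part 1 is the new result. Together they give a local-to-global principle. If a monotone profile can be met separately for each $D$, by a mechanism told in advance that its input is a subset of $D$, then a single pure-DP mechanism meets it everywhere, up to polylogarithmic factors. In particular, every monotone guarantee of a $(1,0.1)$-DP mechanism can be matched in this sense under pure DP, query by query and dataset by dataset.

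**Earlier bounds.** Table 1 lists the closest results. For queries with values in $[0,1]$, private multiplicative weights [11] gives error $\tilde O(\sqrt n)$, and Fitzsimons [8] reached this rate under pure DP. PREM [9] gives relative error with a polylogarithmic additive term under approximate DP; its additive term under pure DP is $\tilde O(\sqrt n)$.

Nikolov, Talwar, and Zhang [20] nearly match the discrepancy lower bound of [19] for mean squared error on the worst dataset of a given size. For maximum error on small datasets, Nikolov, Tang, and Ullman [21] close part of the gap and note that no algorithm approaching the lower bound was known. Instance optimality relative to neighbors or subsets of the data is studied in [3, 12]. Each of these works concerns a particular form of error bound.

| Mechanism | Error bound | Query-specific? | Instance-specific? | Pure DP? |
|---|---|---|---|---|
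| [8], values in $[0,1]$ | $\sqrt n$ | × | × | ✓ |
| [20], root mean square | hereditary discrepancy | × | × | × |
| [22] | $\sqrt n\cdot\Delta_w(D)$ | ✓ | ✓ | × |
| [9], values in $[0,1]$ | $\zeta\,w(D)+1/\zeta$ | ✓ | ✓ | × |
| New mechanism | any monotone splittable $E_w(D)$ | ✓ | ✓ | ✓ |

**Table 1: Error bounds at constant $\varepsilon$, omitting polylogarithmic factors.**

**The new mechanism.** The difficulty is that $(E_w(D))_{w\in Q}$ is a vector of $|Q|$ sensitive numbers. Estimating them one at a time costs a polynomial in $|Q|$. The thresholds in [22] can be found with counting queries because $\Delta_w$ is a maximum over tuples, but a general profile has no such form.

We never estimate the profile. Instead we publish a set of truncated queries that contains *every* query on which the profile demands accuracy, and that still has low discrepancy. We then answer that whole set. As in [22], the output is a privatized dataset with a truncation threshold for each query.

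Our contributions are the following.

1. We prove that one small sample of the tuples certifies low discrepancy for all sets of queries at once (Section 3.2).
2. We give a pure-DP selection method that, with high probability, misses no member of a private set that shrinks as data are added (Section 3.3).
3. We use these tools to prove Theorem 1.2 (Sections 3.4, 4, and 5).
4. We derive concrete bounds under pure DP, including $\tilde O(\|w\|_D)$ for arbitrary queries and output-sensitive bounds for halfspaces in two and three dimensions (Section 6).

The mechanism enumerates exponentially many datasets, and we have not optimized the exponent 16. The profile must be fixed before the data are seen. The two parts of Theorem 1.2 match only for constant $\varepsilon$.

## 2 PRELIMINARIES

Two datasets in $\mathcal D_n$ are *neighbors* if one is obtained by adding a tuple to the other. Our upper bounds also hold when a tuple is replaced, as in [22], with $\varepsilon$ doubled. We identify a dataset with its histogram when adding or subtracting. When sampling or indexing columns, we treat repeated tuples as distinct. A *$\theta$-sample* of $D$ keeps each tuple independently with probability $\theta$.

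*Definition 2.1.* A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. It is $\varepsilon$-DP, or *pure*, if this holds with $\delta=0$.

Throughout,
$$L:=\lceil100\ln(n|\mathcal X||Q|/\beta)\rceil\ge139,$$
and $\tilde O$ hides powers of $L$. The *sensitivity* of a function is its largest change between neighbors.

**LEMMA 2.2 ([5, 13, 18]).**

1. *Pure privacy parameters add under adaptive composition.*
2. *If each $u(o,\cdot)$ has sensitivity at most $s$, then drawing $o$ from a finite set $\mathcal O$ with probability proportional to $e^{-u(o,D)}$ is $2s$-DP. With probability at least $1-e^{-L}$, the outcome has $u(o,D)\le\min_{o'}u(o',D)+\ln|\mathcal O|+L$.*
3. *Running a $1$-DP mechanism on a $\theta$-sample is $2\theta$-DP.*

A family $\mathcal P\subseteq\mathcal D_n$ is *hereditary* if it contains $\emptyset$ and is closed under taking subsets. Let $\mathrm{del}(D,\mathcal P)$ be the least number of tuples whose deletion puts $D$ in $\mathcal P$. Scores of this type underlie the shifted inverse mechanism [7].

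**LEMMA 2.3.** *If $\mathcal P$ is hereditary, then $\mathrm{del}(\cdot,\mathcal P)$ is monotone and has sensitivity at most 1.*

*Proof.* A valid deletion set for $D\uplus\{t\}$ restricts to one for $D$. A valid deletion set for $D$, together with $t$, is one for $D\uplus\{t\}$. □

For a real matrix $M$, let $\mathrm{disc}(M)=\min_{\chi}\|M\chi\|_\infty$ over sign vectors $\chi$. Let $\mathrm{herdisc}(M)$ be the largest discrepancy of a column submatrix. Let $\mathrm{detlb}(M)$ be the maximum of $|\det B|^{1/d}$ over all $d$ and all $d\times d$ submatrices $B$. Finally, $\gamma_2(M)$ is the least $\gamma$ such that $M=BC$, where the rows of $B$ have Euclidean norm at most $\gamma$ and the columns of $C$ have norm at most 1. Empty matrices have $\gamma_2=0$.

**LEMMA 2.4 ([16, 17]).** *Let $M$ be an $r\times c$ matrix.*

1. *$\gamma_2$ is a norm. It does not increase under taking submatrices, padding with zeros, or multiplying rows or columns by numbers in $[-1,1]$.*
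2. *If $r=c$, the nuclear norm satisfies $\|M\|_*\le r\,\gamma_2(M)$.*
3. *$\gamma_2(M)\le O(\log 2c)\,\mathrm{detlb}(M)$, and $\mathrm{detlb}(M)\le2\,\mathrm{herdisc}(M)$.*
4. *$\mathrm{herdisc}(M)\le O(\sqrt{\log 2r})\,\gamma_2(M)$.*

We use two Chernoff bounds for a sum $Y$ of independent $[0,1]$-valued variables with mean $\mu$: $\Pr[Y\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Y\ge y]\le2^{-y}$ for $y\ge6\mu$.

## 3 FINDING THE QUERIES TO ANSWER

In Sections 3 and 4, $E$ is a fixed monotone splittable profile.

### 3.1 From a Profile to Bounded Queries

Splitting a one-tuple dataset shows that $E_w(\{t\})\ge|w(t)|$. Monotonicity then gives $E_w(D)\ge\Delta_w(D)$, where $\Delta_w(\emptyset)=0$. Replacing $E_w(D)$ by $\min\{E_w(D),n\Delta_w(D)\}$ keeps the profile monotone and splittable. So we may assume
$$\Delta_w(D)\le E_w(D)\le n\Delta_w(D).\tag{1}$$

Following [22], we consider every query at every possible truncation threshold. Let
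$$\mathcal T_w=\{2^j|w(t)|:\ t\in\mathcal X,\ w(t)\ne0,\ 0\le j\le\lceil\log_2n\rceil\}.$$
Let $V$ be the set of pairs $v=(w,\tau)$ with $w\in Q$ and $\tau\in\mathcal T_w$. Then $|V|\le n|\mathcal X||Q|\le e^{L/100}$. We regard $v$ as the bounded query
$$v(t)=\max\{-1,\min\{1,w(t)/\tau\}\}.$$
For $H\subseteq V$ and a dataset $S$, write $A[H,S]=(v(t))_{v\in H,t\in S}$ and $\gamma(H,S)=\gamma_2(A[H,S])$. By Lemma 2.4(1),
$$\gamma(H,S_1\uplus S_2)\le\gamma(H,S_1)+\gamma(H,S_2),\qquad\gamma(H,S)\le|S|.\tag{2}$$

The queries *demanded* by $D$ are
$$G(D)=\{(w,\tau)\in V:E_w(D)\le\tau\}.$$
We have $G(\emptyset)=V$, and $S\subseteq D$ implies $G(S)\supseteq G(D)$. By (1), a query in $G(D)$ truncates no tuple of $D$. Splitting each $S\subseteq D$ therefore shows that $\mathrm{herdisc}(A[G(D),D])\le1$. Lemma 2.4(3) gives a public number $\kappa_0=O(L)$, with $\kappa_0\ge1$, such that
$$\gamma(G(D),D)\le\kappa_0\qquad\text{for all }D\in\mathcal D_n.\tag{3}$$

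The set $G(D)$ is private. The goal of this section is to publish a superset that nearly satisfies (3).

**THEOREM 3.1.** *There are a public number $\Gamma=O(L^{11})$, with $\Gamma\ge1$, and a $1$-DP mechanism that outputs $H\subseteq V$ with the following property. On every $D$, with probability at least $1-e^{-L/2}$, both $G(D)\subseteq H$ and $\gamma(H,D)\le\Gamma$.*

### 3.2 Small Samples as Certificates

We first need a small public family of candidate supersets. We will use the sets $G(T)$ for small datasets $T$. Inequality (3) controls $G(T)$ only on $T$, and the next lemma extends this control to a larger dataset. It must hold for all $H$ at once, since $G(T)$ depends on $T$ in an arbitrary way.

**LEMMA 3.2.** *For $p\in(0,1]$ there is a number $\kappa=O(L^4/p)$ such that every $S\in\mathcal D_n$ has a subset $T$ with $|T|\le2p|S|$ and*
$$\gamma(H,T)\le\kappa_0\ \Longrightarrow\ \gamma(H,S)\le\kappa\qquad\text{for all }H\subseteq V.$$
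*In particular, $\gamma(G(T),S)\le\kappa$.*

*Proof.* Call a nonempty $J\subseteq V$ a *witness* if there is $C_J\subseteq S$, with $|C_J|\ge8L|J|/p$, such that $\gamma(J,C)>\kappa_0$ for every $C\subseteq C_J$ of size $|J|$. Fix one such $C_J$ for each witness.

Let $T$ be a $p$-sample of $S$. For each witness, $\Pr[|T\cap C_J|<|J|]\le e^{-L|J|}$ by the Chernoff bound. These probabilities sum to at most $\sum_{j\ge1}|V|^je^{-Lj}<1/2$. Also, $\Pr[|T|>2p|S|]\le1/2$. Fix a $T$ that avoids all these events. If $\gamma(H,T)\le\kappa_0$, then $H$ contains no witness.

Set $q=p/(16L^2)$ and $\Lambda=8\kappa_0/q$. We show that $H$ contains a witness whenever $\mathrm{detlb}(A[H,S])\ge\Lambda$. Lemma 2.4(3) then gives the result with $\kappa=O(L\Lambda)$.

Let $B$ be a $d\times d$ submatrix of $A[H,S]$ with $|\det B|\ge\Lambda^d$. Take the polar decomposition $B=UP$, with $U$ orthogonal and $P$ positive definite. Then
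$$P_{tt}=\sum_vU_{vt}B_{vt}\le\sqrt d\le\sqrt n,$$
and Hadamard's inequality gives $\prod_tP_{tt}\ge\Lambda^d$. Call column $t$ *heavy* if $P_{tt}\ge\Lambda/2$. If there are $h$ heavy columns, then $\Lambda^d\le n^{h/2}(\Lambda/2)^d$, because $\Lambda/2\ge1$. Hence $h\ge2d/\log_2n\ge2d/L$.

Form $J$ by keeping each row of $B$ independently with probability $q$, and let
$$Y_t=\sum_{v\in J}U_{vt}B_{vt}.$$
Since $|B_{vt}|\le1$, the variance of $Y_t$ is at most $\sum_vU_{vt}^2=1$. For heavy $t$ its mean is at least $4\kappa_0$, so $\Pr[Y_t\le\kappa_0]\le1/9$ by Chebyshev's inequality.

By Markov's inequality, the probability that more than half of the heavy columns have $Y_t\le\kappa_0$ is at most $2/9$. The probability that $|J|>2qd$ is at most $1/2$. So there is a $J$ with $|J|\le2qd$ for which $C_J:=\{t:Y_t>\kappa_0\}$ has size at least $d/L\ge8L|J|/p$. This $J$ is nonempty, because some $Y_t$ is positive.

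Finally, let $C\subseteq C_J$ have size $|J|$. The submatrix $U[J,C]$ has operator norm at most 1, so
$$\kappa_0|J|<\sum_{t\in C}Y_t=\langle U[J,C],B[J,C]\rangle\le\|B[J,C]\|_*\le|J|\,\gamma(J,C).$$
Thus $J$ is a witness. □

### 3.3 Selection without False Negatives

A direct use of the exponential mechanism would find a candidate that contains $G(D')$ for some $D'$ near $D$. That is not enough, since one added tuple may remove most of $G(D)$. The following lemma covers $G(D)$ itself.

Let $\mathcal F$ be a public family of subsets of $V$ with $V\in\mathcal F$. Let $c(F,D)\in[0,\infty)$ be a cost with sensitivity at most 1 for each $F$. Call $D$ *coverable* if for every $D'\subseteq D$ there is $F\in\mathcal F$ with $G(D')\subseteq F$ and $c(F,D)\le|D|-|D'|$.

**LEMMA 3.3.** *There is a $(1/L)$-DP mechanism that outputs $m=2L^2$ sets $F_1,\dots,F_m\in\mathcal F$. If $D$ is coverable, then with probability at least $1-e^{-3L/4}$:*

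1. *every $v\in G(D)$ lies in at least $(1-1/L)m$ of the sets; and*
2. *$c(F_j,D)\le152L^3(\ln|\mathcal F|+L)$ for every $j$.*

To describe the mechanism, put $a=1/(76L^3)$ and $b=12L^2$. For $J\subseteq V$, define
$$\lambda(J)=\mathrm{del}\big(D,\{S:J\subseteq G(S)\}\big),\qquad\Phi(J)=-\ln\Big(\frac1{|\mathcal F|}\sum_{F\in\mathcal F:\,F\supseteq J}e^{-a\,c(F,D)}\Big)\ge0.$$
The function $\Phi$ is a version-space potential, as in the halving algorithm [15]. It grows when requiring $J$ eliminates cheap candidates. We reward this growth when drawing $J$, so that no demanded query is left that could eliminate many more.

**Algorithm 1: Cover$(D,\mathcal F,c)$**

1. Draw $J\subseteq V$ with probability proportional to $W(J)=\exp\big(b\,\Phi(J)-2ab\,\lambda(J)-L|J|\big)$.
2. Independently draw $F_1,\dots,F_m$ from $\{F\in\mathcal F:F\supseteq J\}$, with probabilities proportional to $e^{-a\,c(F,D)}$. Output them.

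*Proof.* For fixed $J$, the sensitivities of $\Phi(J)$ and $\lambda(J)$ are at most $a$ and 1. Step 1 is therefore $6ab$-DP, and each draw in step 2 is $2a$-DP. The total is $6ab+2am=1/L$.

For the first guarantee, fix $v\in G(D)$. Every subset of $D$ also demands $v$, so
$$\lambda(J\cup\{v\})=\lambda(J)\qquad\text{for every }J.$$
Call $J$ *bad for $v$* if $\Phi(J\cup\{v\})-\Phi(J)>1/(6L)$. A bad $J$ does not contain $v$, and it satisfies
$$W(J\cup\{v\})\ge e^{b/(6L)-L}\,W(J)=e^LW(J).$$
The map $J\mapsto J\cup\{v\}$ is injective on bad sets. Hence step 1 draws a set bad for $v$ with probability at most $e^{-L}$. For any other $J$,
$$\Pr[v\in F_j\mid J]=e^{\Phi(J)-\Phi(J\cup\{v\})}\ge1-\frac1{6L}.$$
By the Chernoff bound, $v$ is then missed $m/L$ or more times with probability at most $2^{-2L}\le e^{-L}$.

For the second guarantee, apply coverability to the subset $D'$ attaining $\lambda(J)$. This gives $\Phi(J)\le\ln|\mathcal F|+a\lambda(J)$, and therefore
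$$W(J)\le\exp\big(b\,(2\ln|\mathcal F|-\Phi(J))\big)\,e^{-L|J|}.$$
We have $W(\emptyset)\ge1$ and $\sum_Je^{-L|J|}=(1+e^{-L})^{|V|}\le e$. Thus $\Phi(J)\le2\ln|\mathcal F|+1$, except with probability $e^{1-b}\le e^{-L}$.

Given $J$, the normalizing sum in step 2 is $|\mathcal F|e^{-\Phi(J)}$. So each draw satisfies $a\,c(F_j,D)\le\Phi(J)+L$, except with probability $e^{-L}$. The two bounds imply the second guarantee.

The total failure probability is at most $(2|V|+1+m)e^{-L}\le e^{-3L/4}$. □

### 3.4 Combining the Two Tools

We maintain a set $H_i\supseteq G(D)$ that has small $\gamma$ after at most $k_i=n/2^i$ tuples are deleted. Fix $p=1/(1216L^6)$, and let $\kappa=O(L^{10})$ be given by Lemma 3.2. Define
$$\Gamma_0=0,\qquad\Gamma_{i+1}=\frac{\Gamma_i+\kappa}{1-1/L}.$$

**Algorithm 2: Screen$(D)$**

1. Set $H_0=V$.
2. For $i=0,1,\dots$, while $k_i>1/p$:
   - Let $\mathcal F_i=\{G(T):T\in\mathcal D_n,\ |T|\le2pk_i\}$.
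   - Let $c_i(F,D)=\mathrm{del}\big(D,\{S:\gamma(H_i\cap F,S)\le\Gamma_i+\kappa\}\big)$.
   - Obtain $F_1,\dots,F_m$ from Cover$(D,\mathcal F_i,c_i)$.
   - Let $H_{i+1}$ consist of the $v\in H_i$ lying in at least $(1-1/L)m$ of these sets.
3. Output the last set $H_i$.

*Proof of Theorem 3.1.* There are at most $L$ rounds. In each, $\mathcal F_i$ is public and contains $G(\emptyset)=V$, and $c_i$ has sensitivity at most 1 by Lemma 2.3. So the algorithm is $1$-DP.

We prove by induction that, as long as the calls to Cover succeed,
$$G(D)\subseteq H_i\qquad\text{and}\qquad\mathrm{del}\big(D,\{S:\gamma(H_i,S)\le\Gamma_i\}\big)\le k_i.\tag{4}$$
This is clear for $i=0$. Assume it for $i$.

We first check that $D$ is coverable. Let $D'\subseteq D$. By (4) and Lemma 2.3, we can write $D'=S_0\uplus S$ with $\gamma(H_i,S_0)\le\Gamma_i$ and $|S|\le k_i$. Take $T\subseteq S$ from Lemma 3.2 and let $F=G(T)\in\mathcal F_i$. Since $T\subseteq D'$, we have $F\supseteq G(D')$. By (2), $\gamma(H_i\cap F,D')\le\Gamma_i+\kappa$. Hence $c_i(F,D)\le|D|-|D'|$, as required.

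Lemma 3.3(1) now gives $G(D)\subseteq H_{i+1}$. Moreover, $\ln|\mathcal F_i|\le2pk_i\ln(|\mathcal X|+1)\le pk_iL$ and $pk_i>1$. So Lemma 3.3(2) gives
$$\sum_{j=1}^mc_i(F_j,D)\le2L^2\cdot152L^3\cdot2pk_iL=k_i/2.$$
Make all $m$ deletions, and call the remaining dataset $D^*$. Let $A_j$ be $A[H_{i+1},D^*]$ with the rows outside $F_j$ set to zero. Then $\gamma_2(A_j)\le\Gamma_i+\kappa$, and the same bound holds for the average of the $A_j$. That average is $A[H_{i+1},D^*]$ with each row multiplied by a number at least $1-1/L$. Undoing this scaling gives $\gamma(H_{i+1},D^*)\le\Gamma_{i+1}$, which proves (4).

At termination, $\Gamma_i\le L\kappa(1-1/L)^{-L}\le4L\kappa$ and $k_i\le1/p$. By (2), restoring the deleted tuples gives
$$\gamma(H,D)\le\Gamma:=4L\kappa+1/p=O(L^{11}).$$
The failure probability is at most $Le^{-3L/4}\le e^{-L/2}$. □

*Remark.* Taking the union of the $F_j$ could multiply $\gamma$ by a large factor in every round. The nearly unanimous vote loses only a constant factor over all rounds together.

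## 4 ANSWERING THE SELECTED QUERIES

For a weighted dataset $z$, possibly with negative weights, write $\|z\|_H=\max_{v\in H}|\sum_tz_tv(t)|$, with value 0 if $H$ is empty. This is a seminorm, and $\|z\|_H\le\|z\|_1$.

### 4.1 Reducing the Privacy Cost

To lose only one factor of $1/\varepsilon$, we run Screen on a sample. Call a dataset $S$ *tame* for $H$ if an $(\varepsilon/12)$-sample $R$ of $S$ satisfies
$$\Pr[\gamma(H,R)>\Gamma]\le e^{-L/4}.$$
The tame datasets form a hereditary family, which is public once $H$ is.

**LEMMA 4.1.** *Let $T$ be an $(\varepsilon/4)$-sample of $D$, and let $H=\mathrm{Screen}(T)$. Releasing $H$ is $(\varepsilon/2)$-DP. With probability at least $1-2e^{-L/4}$, we have $G(T)\subseteq H$ and $D$ is tame for $H$.*

*Proof.* Privacy follows from Lemma 2.2(3). By Theorem 3.1, $G(T)\subseteq H$ and $\gamma(H,T)\le\Gamma$, except with probability $e^{-L/2}$. By Markov's inequality, except with probability $e^{-L/4}$ the output $H$ satisfies
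$$\Pr[\gamma(H,T)>\Gamma\mid H]\le e^{-L/4}.$$

Fix such an $H$ and a tuple $t\in D$. Condition on $H$ and on which other tuples belong to $T$. Since Screen is $1$-DP, Bayes' rule shows that the odds of $t\in T$ are at least $1/e$ times the prior odds. So $t\in T$ has conditional probability at least $\varepsilon/(4e)\ge\varepsilon/12$. By averaging, the same holds when we condition on only some of the other tuples.

Revealing the tuples one at a time, we can therefore couple the conditional law of $T$ with an $(\varepsilon/12)$-sample $R$ of $D$ so that $R\subseteq T$. As $\gamma(H,R)\le\gamma(H,T)$, the dataset $D$ is tame. □

### 4.2 Sparse Summaries

Put $\rho=\varepsilon/(200L^2)$ and $\alpha=L^2\Gamma/\rho$. Let $\mathcal Z(k)$ be the set of weighted datasets with at most $576\rho k$ tuples, repetitions allowed, each having a weight in $\{0,1/n,2/n,\dots,n\}$. Since $\ln(|\mathcal X|(n^2+1))\le L/50$,
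$$\ln|\mathcal Z(k)|\le12\rho kL.\tag{5}$$

**LEMMA 4.2.** *If $S$ is tame for $H$ and $|S|\le k$, then some $z\in\mathcal Z(k)$ satisfies $\|S-z\|_H\le\alpha$.*

The proof moves random signs to a nearby vector of low discrepancy, in the spirit of Rothvoss [23]. It uses that vector to shift mass onto a few tuples.

*Proof.* Let $r\in[0,1]^S$ satisfy $\|r\|_1\ge1/\rho$. Independently for each $t\in S$, let $\sigma_t$ equal $+1$ or $-1$ with probability $\rho r_t$ each, and 0 otherwise. Let $R$ be the support of $\sigma$. Since $2\rho\le\varepsilon/12$, we have $\gamma(H,R)\le\Gamma$ except with probability $e^{-L/4}$. Given $R$, the signs on $R$ are independent and uniform.

*Adjusting the signs.* When $\gamma(H,R)\le\Gamma$, fix a factorization $A[H,R]=BC$ witnessing this. Set
$$K=C^\top C\,(C^\top C+8L\,I)^{-1},\qquad x=(I-K)\sigma,$$
with $x$ zero outside $R$. Since $K^2\preceq K\preceq C^\top C/(8L)$, every row of $K$ has squared norm at most $1/(8L)$. The singular values of $C(I-K)$ have the form $8Ls/(s^2+8L)\le\sqrt{2L}$. So every row of $BC(I-K)$ has norm at most $\Gamma\sqrt{2L}$. Hoeffding's inequality now gives
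$$\|x-\sigma\|_\infty\le1/2\qquad\text{and}\qquad\|x\|_H\le2L\Gamma,\tag{6}$$
except with probability $2(n+|V|)e^{-L}$. If $\gamma(H,R)>\Gamma$ or (6) fails, set $x=0$ instead. This happens with probability at most $1/(2n)$.

*Shifting mass.* Let $P=\{t:\sigma_t=1\}$ and $\bar x=\mathbb E[x\mid P]$. Then $\|\bar x\|_H\le2L\Gamma$. For $t\in P$ we have $0\le\bar x_t\le3/2$. For $t\notin P$, the conditional probability of $\sigma_t=-1$ is at most $2\rho r_t$, so $-3\rho r_t\le\bar x_t\le0$. Write
$$r+\frac{\bar x}{3\rho}=z'+r',$$
where $z'$ is supported on $P$ and $r'$ outside $P$. Then $0\le r'\le r$, and
$$\|r-z'-r'\|_H\le\frac{2L\Gamma}{3\rho}.$$
The entries of $z'$ lie in $[0,1+1/(2\rho)]\subseteq[0,n]$, because $1/\rho\le\|r\|_1\le n$.

Let $Y=\|r\|_1-\|r'\|_1$. By (6) and the bound on its failure probability,
$$\mathbb E\,Y\ge\frac1{3\rho}\,\mathbb E\sum_{t:\sigma_t=-1}|x_t|\ge\frac1{6\rho}\Big(\rho\|r\|_1-\frac12\Big)\ge\frac{\|r\|_1}{12}.$$
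Also $\mathbb E|P|=\rho\|r\|_1$. So some outcome $P$ has $Y-|P|/(24\rho)\ge\|r\|_1/24$. Since $Y\le\|r\|_1$, this outcome satisfies
$$\|r'\|_1\le\tfrac{23}{24}\|r\|_1\qquad\text{and}\qquad|P|\le24\rho\|r\|_1.$$

*Iterating.* Start from the all-ones vector on $S$. Repeatedly set aside $z'$ and replace $r$ by $r'$, until $\|r\|_1<1/\rho$. This takes at most $L$ steps. The sets $P$ are disjoint and have total size at most $576\rho|S|$. Let $z$ be the sum of the vectors $z'$, with weights rounded down to multiples of $1/n$. Then $z\in\mathcal Z(k)$, and
$$\|S-z\|_H\le\frac{2L^2\Gamma}{3\rho}+\frac1\rho+1\le\alpha.\qquad\square$$

### 4.3 The Full Mechanism

The mechanism builds its answer from successive sparse corrections. It selects among small datasets, as in [2], using an inverse sensitivity score [1]. Each correction halves the number of tuples not yet accounted for; PREM [9] also proceeds by geometrically shrinking the unresolved data. Thresholds are chosen at the end by Lepski's method [14].

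Recall that $k_i=n/2^i$, and put $\alpha^*=6L\alpha=O(L^{16}/\varepsilon)$.

**Algorithm 3: Mechanism for a Monotone Splittable Profile**

1. Draw an $(\varepsilon/4)$-sample $T$ of $D$. Set $H=\mathrm{Screen}(T)$ and $z_0=0$.
2. For $i=0,1,\dots$, while $k_i>1/\rho$, define
$$u_i(z,D)=\min\big\{\|D-S\|_1:\ S\in\mathcal D_n\text{ is tame for }H,\ \|S-z\|_H\le2(i+1)\alpha\big\},$$
with value $2n$ if no such $S$ exists. Draw $z_{i+1}$ from $\{z_i+z^+-z^-:z^\pm\in\mathcal Z(k_i)\}$, with probability proportional to $\exp(-\varepsilon u_i(z,D)/(4L))$.
3. Let $\tilde D\in\mathcal D_n$ minimize $\|\tilde D-z\|_H$, where $z$ is the last iterate.
4. For $v=(w,\tau)\in V$, let $y_{w,\tau}=\tau\,v(\tilde D)$. Let $y_{w,0}=0$.
5. For each $w$, find the smallest $\tau\in\mathcal T_w\cup\{0\}$ such that $|y_{w,\tau}-y_{w,\tau'}|\le2\alpha^*\tau'$ for all $\tau'\in\mathcal T_w$ with $\tau'>\tau$. Output $y_{w,\tau}$.

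The following statement implies Theorem 1.2(1), because $\max\{E_w(T),\Delta_w(D)\}\le E_w(D)$.

**THEOREM 4.3.** *For a monotone splittable profile $E$, Algorithm 3 is $\varepsilon$-DP. With probability at least $1-\beta$, it answers every $w\in Q$ within*
$$6\alpha^*\cdot\max\{E_w(T),\Delta_w(D)\},$$
*where $T$ is the unreleased sample drawn in step 1.*

*Proof.* Step 1 is $(\varepsilon/2)$-DP. Given the earlier outputs, $u_i(z,\cdot)$ is either constant or the distance to a public set, so it has sensitivity at most 1. Step 2 thus consists of at most $L$ selections, each $\varepsilon/(2L)$-DP. The rest is post-processing.

For accuracy, assume the conclusion of Lemma 4.1. We claim that for each iterate there is a tame dataset $D_i$ with
$$\|D-D_i\|_1\le k_i\qquad\text{and}\qquad\|D_i-z_i\|_H\le2i\alpha.\tag{7}$$
For $i=0$, take $D_0=\emptyset$.

Given $D_i$, let $S^+$ and $S^-$ be the positive and negative parts of $D-D_i$. They are subsets of $D$ and $D_i$ respectively, so both are tame, and each has at most $k_i$ tuples. Lemma 4.2 gives $z^\pm\in\mathcal Z(k_i)$ with $\|S^\pm-z^\pm\|_H\le\alpha$. The candidate $z_i+z^+-z^-$ is then within $2(i+1)\alpha$ of $D$, so it has score 0. By (5), Lemma 2.2(2), and $\rho k_i>1$, except with probability $e^{-L}$,
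$$u_i(z_{i+1},D)\le\frac{4L}{\varepsilon}(24\rho k_iL+L)\le\frac{100L^2\rho k_i}{\varepsilon}=\frac{k_i}2.$$
This proves (7) for $i+1$.

At termination, $\|D-z\|_H\le2L\alpha+1/\rho\le3L\alpha$. Since $D$ is a candidate in step 3, we get $\|\tilde D-D\|_H\le\alpha^*$.

Now fix $w$ and let $\eta=\max\{E_w(T),\Delta_w(D)\}$. By (1), $\Delta_w(D)\le\eta\le n\Delta_w(D)$. So there is $\tau^*\in\mathcal T_w\cup\{0\}$ with $\eta\le\tau^*\le2\eta$. For every $\tau\in\mathcal T_w$ with $\tau\ge\tau^*$, the query $(w,\tau)$ belongs to $G(T)\subseteq H$ and truncates no tuple of $D$. Hence
$$|y_{w,\tau}-w(D)|\le\alpha^*\tau.$$
This also holds for $\tau=\tau^*=0$, since then $w$ vanishes on $D$. It follows that $\tau^*$ passes the test in step 5, so the selected threshold $\hat\tau$ is at most $\tau^*$. Therefore
$$|y_{w,\hat\tau}-w(D)|\le|y_{w,\hat\tau}-y_{w,\tau^*}|+\alpha^*\tau^*\le3\alpha^*\tau^*\le6\alpha^*\eta.$$
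The total failure probability is at most $2e^{-L/4}+Le^{-L}\le\beta$. □

*Remark.* The thresholds cannot in general be omitted from the output. Let $Q$ consist of all point counts and the total count. The profile $\min\{1,w(D)\}$ is splittable: sort the tuples and alternate signs. Suppose a synthetic dataset, queried without truncation, meets this profile within a factor less than $n$ on a dataset of size $n$. It must then be nonempty and contain only tuples of $D$. For $n$ independent uniform tuples, an $\varepsilon$-DP mechanism names a tuple of $D$ with probability at most $e^\varepsilon n/|\mathcal X|$.

## 5 OPTIMALITY

We now show that splittability is necessary. The argument is the discrepancy form of the Dinur–Nissim attack [4], due to Muthukrishnan and Nikolov [19], with a separate tolerance for each query. Taking $\eta_w=E_w(D)$ gives Theorem 1.2(2).

**THEOREM 5.1.** *Fix $D\in\mathcal D_n$ and tolerances $\eta_w\in[0,\infty]$. Suppose a $(1,0.1)$-DP mechanism, on every input $S\subseteq D$, answers all $w\in Q$ within $\eta_w$ with probability at least $0.9$. Then every $S\subseteq D$ has a partition $S_1\uplus S_2$ with $|w(S_1)-w(S_2)|\le(2+16\ln n)\eta_w$ for all $w$.*

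*Proof.* We claim that every nonempty $S\subseteq D$ has a vector $\chi\in\{-1,0,1\}^S$, with at least $|S|/8$ nonzero entries, such that $|\sum_t\chi_tw(t)|\le2\eta_w$ for all $w$.

Suppose not. Draw $x\in\{0,1\}^S$ uniformly and run the mechanism on the tuples it selects. Let $\hat x$ be the first vector in $\{0,1\}^S$ whose answers agree with the output within the tolerances, or zero if there is none. When the mechanism is accurate, $x-\hat x$ satisfies the inequalities in the claim, so it has fewer than $|S|/8$ nonzero entries. The expected fraction of wrong coordinates is thus at most $1/8+0.1=0.225$.

On the other hand, fix all coordinates except $x_t$. Let $a_0$ and $a_1$ be the probabilities of guessing $x_t$ wrongly when it is 0 and 1. Privacy gives $1-a_1\le ea_0+0.1$ and $1-a_0\le ea_1+0.1$. So $(a_0+a_1)/2\ge0.9/(1+e)>0.24$, a contradiction.

Apply the claim repeatedly to the tuples that have no sign yet. After at most $1+8\ln n$ rounds all tuples have one, and the signs define the partition. □

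*Remark.* The factor $1/\varepsilon$ in Theorem 1.2 cannot be improved in general. A single count is splittable with $E\equiv1$, and it needs error $\Omega(1/\varepsilon)$ when $n\ge1/\varepsilon$. For particular profiles, Theorem 4.3 gives a better dependence, as the next corollary shows.

## 6 CONCRETE ERROR BOUNDS

Every mechanism in this section is $\varepsilon$-DP, and its bounds hold for all queries simultaneously with probability at least $1-\beta$. As before, $\mathcal X$ and $Q$ are finite, and no efficiency is claimed.

### 6.1 Arbitrary Numerical Queries

**COROLLARY 6.1.** *Any set of numerical queries can be answered with error*
$$\tilde O\big(\|w\|_D/\sqrt\varepsilon+\Delta_w(D)/\varepsilon\big).$$

*Proof.* By Hoeffding's inequality, random signs show that $E_w(D)=\sqrt{2\ln(4|Q|)}\,\|w\|_D$ is splittable. By the Chernoff bound, $\|w\|_T^2=O(\varepsilon\|w\|_D^2+L\Delta_w(D)^2)$ for all $w$, except with probability $\beta/2$. Apply Theorem 4.3 with $\beta/2$. □

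Since $\|w\|_D\le\sqrt n\,\Delta_w(D)$, this improves on [22] up to polylogarithmic factors, under pure DP and with no dependence on the range of $w$. For queries with values in $[0,1]$, the error is at most $\zeta\,w(D)+\tilde O(1/(\zeta\varepsilon))$ for every $\zeta\in(0,1]$. This removes the factor $\sqrt n$ from the additive term in the pure-DP bound of [9].

We can also find the best factor to put in front of $\Delta_w(D)$. Let $s_w(D)$ be either $\Delta_w(D)$ or the constant 1. With the convention $0/0=0$, define
$$h(D)=\max_{S\subseteq D}\ \min_{S=S_1\uplus S_2}\ \max_{w\in Q}\frac{|w(S_1)-w(S_2)|}{s_w(S)}.$$

**COROLLARY 6.2.** *The queries can be answered with error $\tilde O(h(D)s_w(D)/\varepsilon)$. If $h'$ is monotone and the profile $h'(D)s_w(D)$ satisfies the hypothesis of Theorem 1.2(2), then $h(D)\le O(\log n)\,h'(D)$ for every $D$.*

*Proof.* The profile $h(D)s_w(D)$ is monotone and splittable by definition. For the second statement, Theorem 1.2(2) bounds the inner minimum at each $S\subseteq D$ by $O(\log n)h'(S)\le O(\log n)h'(D)$. □

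For $s_w\equiv1$, the number $h(D)$ is the hereditary discrepancy of $Q$ on $D$. At constant $\varepsilon$, the maximum error is then within a polylogarithmic factor of the best achievable on the subsets of $D$, by Theorem 5.1. In particular, this closes the offline gap noted in [21] up to such factors, with an inefficient mechanism. It is consistent with the $\sqrt n$ optimality ratio in [22], whose benchmark is the error of a single query.

### 6.2 Decomposable Queries

We now consider the decomposable queries of [22] that have the form $w(t)=f_w(t)g(t)$, where each $f_w$ is a counting query and $g:\mathcal X\to\mathbb R$ is shared.

**THEOREM 6.3.** *If $E$ is a monotone splittable profile for the counting queries $\{f_w\}$, then the queries $w=f_wg$ can be answered with error $\tilde O(\Delta_w(D)E_w(D)/\varepsilon)$.*

*Proof.* Fix $D$, and ignore the queries with $E_w(D)=0$, which vanish on $D$. The matrix $(f_w(t)/E_w(D))_{w,\,t\in D}$ has hereditary discrepancy at most 1, so its $\gamma_2$ norm is $O(L)$.

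As in [22], group the tuples into classes $D_j=\{t\in D:2^{j-1}<|g(t)|\le2^j\}$ for $j\in\mathbb Z$. Tuples with $g(t)=0$ may be signed arbitrarily. By Lemma 2.4, each $D_j$ has a partition whose difference on every $w$ is $O(2^jL^{3/2})E_w(D)$. A class with $2^{j-1}\ge\Delta_w(D)$ has no tuple with $f_w(t)=1$, so it contributes nothing to $w$. Over the other classes, the numbers $2^j$ sum to at most $4\Delta_w(D)$.

Thus the monotone profile $O(L^{3/2})\Delta_w(D)E_w(D)$ is splittable, and Theorem 1.2 applies. □

For an application, give each tuple a location in $\mathbb R^d$, and let each $f_w$ select a halfspace. Any $n$ points admit signs for which every halfspace containing $k$ of the points has discrepancy $k^{1/4}\,\mathrm{polylog}\,n$ when $d=2$ [10], and $k^{1/3}\,\mathrm{polylog}\,n$ when $d=3$ [6]. Tuples at the same location can first be paired with opposite signs. Writing $n_w(D)=f_w(D)$, we obtain the errors
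$$\tilde O\big(n_w(D)^{1/4}\Delta_w(D)/\varepsilon\big)\ \ (d=2),\qquad\tilde O\big(n_w(D)^{1/3}\Delta_w(D)/\varepsilon\big)\ \ (d=3).$$
Compared with the halfspace bounds stated in [22], the size of the dataset is replaced by the number of tuples the query selects.

### 6.3 Queries Selected by the Data

Finally, we treat profiles like Example 1.1(4), where the accuracy demanded of a query is unrelated to its values. Let $P$ be any public rule assigning a set $P(D)\subseteq Q$ to each dataset, such that adding tuples can only shrink the set. Define
$$\mu(D)=\max_{S\subseteq D}\min\{|S|,|P(S)|\}.$$
For instance, $\mu(D)\le k$ if every $k$ tuples of $D$ leave at most $k$ queries in the set.

**COROLLARY 6.4.** *For queries with values in $[-1,1]$, there is a mechanism that outputs an answer for every $w\in Q$ and has error $\tilde O(\sqrt{\mu(D)}/\varepsilon)$ on every $w\in P(D)$.*

*Proof.* An $r\times c$ matrix with entries in $[-1,1]$ has $\gamma_2\le\sqrt{\min\{r,c\}}$, by taking one factor to be the identity. Set $E_w(D)=C\sqrt{L\mu(D)}$ for $w\in P(D)$, and $E_w(D)=\infty$ otherwise. This profile is monotone. By Lemma 2.4(4), it is splittable for a large enough constant $C$. Apply Theorem 1.2. □
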